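# Two Options Suffice for Horizon-Free Planning in Optimal Stopping Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many options must be prepared for a Markov chain, before any task is known, so that value iteration solves every optimal stopping task on the chain at a rate that depends only on the number of states, $n$. The answer is exactly two if completion functions may be semi-Markov, and exactly $2n-1$ if they must be Markov. In both cases polynomially many sweeps halve the error, whatever the rewards, the discount rate and the transition probabilities. With $O(1/\epsilon)$ options, $O_\epsilon(n^{1+\epsilon})$ sweeps suffice. With $K$ options, where $n^4\le K\le 2^n$, the optimal worst-case number of sweeps is $\Theta(n/\log K)$. It follows that, in any Markov decision process, planning with early termination can be reproduced at polynomial cost by two fixed call-and-return options per policy.

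## 1 Introduction

A planner that has models of extended courses of action can carry value information over many time steps in one update. Precup, Sutton and Singh [14] proved that dynamic programming remains correct with such multi-time models. They observed speedups even from arbitrarily chosen options, and proposed options as a means of transfer between tasks that share their dynamics. Their discussion also mentions two further settings, optimal stopping and early termination.

Transfer meets a particular difficulty in these two settings. An option that runs past a state where the agent ought to stop loses value, and an option that completes too soon saves little work. Any of the $2^n$ sets of states may turn out to be the right place to stop. Can a few completion functions, fixed in advance, serve for all of them?

Existing theory relates convergence rates to the durations or completion functions of given options [4, 11], or selects options for given tasks [9, 18]. Policy caches [8, 13] vary the behavior inside a region whose exits are fixed. Multigrid methods for obstacle problems [7] accelerate stopping tasks by exploiting an underlying mesh. State elimination [15] and option interruption [16] adapt to the task after it is revealed. To our knowledge, no earlier result gives a rate that holds for all chains and all stopping tasks with a fixed number of options.

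The closest techniques come from the simulation of random walks. The walk on spheres [12] jumps to the boundary of a ball that avoids the target. Anari, Hu, Saberi and Schild [3] shortcut a walk on any weighted digraph using $O(n)$ nested clusters, similar to the cycle hierarchies of metastability theory [6]. Our upper bound for Markov options is a variant of their idea.

In this paper we show that a whole hierarchy of this kind can be stored in two options. The construction uses two features of the framework in [14]: a completion function may remember where its option began, and options may be averaged. We also show that two is the least possible number, and we determine how much can be gained from large sets of options.

## 2 Optimal Stopping Framework

The environment is a Markov chain $s_0,s_1,\ldots$ on $\{1,\ldots,n\}$, $n\ge2$, with an arbitrary transition matrix $P$. A *task* consists of a reward vector $\mathbf r$, a payoff vector $\mathbf g$ and a discount rate $\gamma\in[0,1)$. In state $s$ the agent either stops and receives $g(s)$, or receives $r(s)$ and lets the chain take a step. The optimal value function is the unique solution of

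$$V^*(s)=\max\{g(s),\; r(s)+\gamma (P\mathbf V^*)(s)\}.$$

All norms are maximum norms unless marked otherwise. We write $\tau_Z$ for the first time $t\ge 0$ at which a chain is in the state or set $Z$.

## 3 Options and Their Models

An option applies in some set of states. It follows the chain for $T\ge1$ steps, possibly forever. It is *Markov* if it completes at each time $t\ge1$ with a probability $\beta(s_t)$. In general it is *semi-Markov*: this probability may depend on the whole history since initiation, including the initial state. Thus any assignment of $K$ completion rules to each state defines $K$ options.

The prediction for option $o$ in state $s$ is

$$r_o=E_s\Big\{\sum_{t<T}\gamma^t r(s_t)\Big\},\qquad \mathbf p_o=E_s\{\gamma^T\mathbf s_T\},$$

where $\mathbf s_T$ is the unit vector of $s_T$. Given a set of options $\mathcal O$, let $\mathcal O_s$ contain those that apply in $s$, together with the primitive step, which we do not count among the options. One *sweep* of value iteration is

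$$V_{k+1}(s)=\max\Big\{g(s),\;\max_{o\in\mathcal O_s}(r_o+\mathbf p_o\cdot\mathbf V_k)\Big\}\quad\text{for all }s. \tag{1}$$

With $K$ options, Markov or not, a sweep uses at most $K+1$ predictions per state.

Telescoping gives

$$V^*(s)-r_o-\mathbf p_o\cdot\mathbf V^*=E_s\Big\{\sum_{t<T}\gamma^t(\mathbf V^*-\mathbf r-\gamma P\mathbf V^*)(s_t)\Big\}\ge0, \tag{2}$$

which is the non-overpromising property of [14]. Hence sweeps preserve the inequalities $\mathbf g\le\mathbf V_k\le\mathbf V^*$ and never increase the error.

The *halving time* of $\mathcal O$ is the least $h$ such that

$$\|\mathbf V^*-\mathbf V_h\|\le\tfrac12\|\mathbf V^*-\mathbf V_0\|$$

for every task and every $\mathbf V_0$ between $\mathbf g$ and $\mathbf V^*$. Then $ht$ sweeps reduce the error by a factor of at least $2^t$. Let $h(n,K)$ be the supremum, over all $P$, of the smallest halving time attainable with at most $K$ options. Define $h_M(n,K)$ in the same way for Markov options. The options may depend on $P$, but not on $\mathbf r$, $\mathbf g$ or $\gamma$.

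We design options on an auxiliary chain. Fix $\eta\in(0,1)$ and add a state $0$. From $s\ne0$ the chain goes to $0$ with probability $\eta$ and otherwise follows $P$. From $0$ it goes to a uniformly chosen nonzero state. This chain is irreducible. We use the following terms:

- A *target* is a set of states $S$ that contains $0$.
- A *move* at $s\neq0$ runs the chain until it enters a specified set $Z\not\ni s$. It is *safe* for $S$ if $S\subseteq Z$.
- An *item* is a move, or an average of two moves with weights $\delta$ and $1-\delta$, where $\delta=1/(8n)$. An average is safe if both its moves are.
- A *library* assigns items to each nonzero state. It has *cost* at most $H$ if, for every target and initial state, some strategy reaches the target by executing safe items, at most $H$ of them in expectation.

Deleting $0$ from each set $Z$ turns a library with at most $K$ items per state into at most $K$ options for $P$.

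**Theorem 1 (Cost and Convergence).** *Suppose that for each $\eta$ we are given a library of cost at most $H$. Then the options of one of these libraries have halving time at most $2H$.*

*Proof.* There are finitely many libraries, so one of them occurs for arbitrarily small $\eta$. We use that one. Given a task, take such an $\eta$ with $1-\eta\ge\gamma$, and let

$$S=\{0\}\cup\{s:V^*(s)=g(s)\}.$$

Put $\mathbf e_k=\mathbf V^*-\mathbf V_k\ge0$ and $e_k(0)=0$. Then $\mathbf e_k$ vanishes on $S$.

If $o$ is a safe item at $s\notin S$, every term in (2) is zero, so $e_{k+1}(s)\le\mathbf p_o\cdot\mathbf e_k$. Since $\gamma\le1-\eta$, the entry $p_o(y)$ is at most the probability that the item ends at $y$ in the auxiliary chain. Let $N$ be the number of items used by the given strategy from $s$. Iterating the inequality along the strategy yields

$$e_k(s)\le \Pr\{N>k\}\,\|\mathbf e_0\|\le\frac{H}{k+1}\|\mathbf e_0\|.$$

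Take $k=\lfloor2H\rfloor$. □

## 4 Measuring Progress

We now work on the auxiliary chain, with stationary distribution $\pi$. A *commute* from $x$ via $z$ runs until it has visited $z$ and then returned to $x$. Its expected length $d(x,z)$ is a metric on the states. In any irreducible chain, a commute spends an expected $\pi(y)d(x,z)$ steps in state $y$ [1, Ch. 2]. Taking $y=x$ shows that an excursion from $x$ visits $z$ with probability

$$q_x(z)=\frac1{\pi(x)d(x,z)}.$$

Let $x,y,z$ be distinct. The commute visits $y$ exactly when the first excursion that meets $\{y,z\}$ visits $y$. An excursion meets $\{y,z\}$ with probability between $q_x(z)$ and $q_x(y)+q_x(z)$. Therefore

$$\frac{d(x,z)}{d(x,z)+d(x,y)}\le\Pr\{\text{the commute from $x$ via $z$ visits }y\}\le\frac{d(x,z)}{d(x,y)}. \tag{3}$$

Fix a target $S$ and let $D(x)=\min_{y\in S}d(x,y)$. For $\lambda\ge1$, a *$\lambda$-stride* is a time interval $[t,t']$ with $t'<\tau_S$ and $d(s_t,s_{t'})\ge D(s_t)/\lambda$. A stride need not lead toward the target. Even so, the chain can make only a few of them before it arrives.

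**Theorem 2 (Strides).** *Suppose that for every target $S$ and every $x\notin S$ there is a procedure, called a round, that executes at most $l$ safe items from $x$ and, with probability at least $p$, reaches $S$ or contains a $\lambda$-stride. Then the library has cost at most $5nl\lambda/p$.*

*Proof.* We first recall an extension of Foster's theorem (see [5, 17]). An irreducible chain $Q$ on $n'$ states, with stationary distribution $\pi'$ and commute times $d'$, satisfies

$$\sum_{u,v}\pi'(u)Q(u,v)d'(u,v)\le2(n'-1). \tag{4}$$

To see this, form the electrical network with conductances $w_{uv}=\frac12(\pi'(u)Q(u,v)+\pi'(v)Q(v,u))$, and let $R$ denote effective resistance. For $x\ne y$ and $f(u)=\Pr_u\{\tau_x<\tau_y\}$, stationarity gives

$$\sum_{\{u,v\}}w_{uv}(f(u)-f(v))^2=\sum_u\pi'(u)f(u)(f-Qf)(u)=\frac1{d'(x,y)},$$

because only $u=x$ contributes to the middle sum. By Dirichlet's principle the left side is at least $1/R(x,y)$, so $d'\le R$. Foster's theorem states that $\sum_{\{u,v\}}w_{uv}R(u,v)=n'-1$, and (4) follows. Both classical facts can be found in [10].

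For $u,v\notin S$ define

$$\rho(u,v)=\Pr\nolimits_u\{\tau_S<\tau_v\}+\Pr\nolimits_v\{\tau_S<\tau_u\}.$$

By the strong Markov property, $\rho$ satisfies the triangle inequality.

Given the initial state $s_0\notin S$, form a chain $Q$ by merging $S$ into one state $*$, sending $*$ to $s_0$, and discarding unreachable states. It is irreducible and has at most $n+1$ states. The expected number of visits to $u$ before $\tau_S$ is $\pi'(u)/\pi'(*)$. Also, $\rho(u,v)$ is at most the expected number of visits to $*$ in a commute, which is $\pi'(*)d'(u,v)$. So (4) gives

$$E\Big\{\sum_{t:\,t+1<\tau_S}\rho(s_t,s_{t+1})\Big\}\le2n.$$

On the other hand, $\rho(u,v)$ is at least the probability that the commute from $u$ via $v$ visits the state of $S$ nearest to $u$. By (3), the endpoints of a stride have $\rho\ge1/(1+\lambda)$.

Now repeat rounds until $S$ is reached. Strides in different rounds share no steps, so the expected number of successful rounds is at most $2n(1+\lambda)+1\le5n\lambda$. It is also at least $p$ times the expected number of rounds. □

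To produce strides we group the states into clusters. Fix $L\ge2$. For an integer $i$, the *level-$i$ cluster* $C_i(x)$ is the connected component of $x$ in the graph that joins states at distance at most $L^i$. Thus

$$d(x,y)\le nL^i\ \text{ if }y\in C_i(x),\qquad d(x,y)>L^i\ \text{ otherwise}. \tag{5}$$

Any two clusters are nested or disjoint, so the distinct clusters form a tree. At most $2n-1$ of them avoid state $0$. For $x\notin S$, let $m=m(x)$ be the highest level at which $C_m(x)$ avoids $S$. Then

$$L^m<D(y)\le nL^{m+1}\quad\text{for all }y\in C_m(x). \tag{6}$$

The *leader* of a cluster is its lowest-numbered state. The *rank* of $x\ne0$ is the lowest level $j$ at which $x$ is not the leader of $C_j(x)$, and we write $C(x)$ for that cluster. A cluster with several states is *born* at the lowest level at which it appears. If $x$ has rank $j$, then $C(x)$ is born at level $j$. Conversely, a cluster born at level $j$ is a union of at least two level-$(j-1)$ clusters, so it contains a state of rank $j$.

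## 5 Planning with Fixed Sets of Options

The table collects our bounds on the worst-case halving time. This section proves the upper bounds, and the next one proves the lower bounds.

| Number of options | Halving time |
|---|---|
| $2n-2$, Markov | unbounded |
| $2n-1$, Markov | $O(n^2)$ |
| $1$ | unbounded |
| $2$ | $O(n^{16})$ |
| $28c$ | $O(c\,n^{1+2/c})$ |
| $n$ | at most $2n$ |
| $K$, with $n^4\le K\le2^n$ | $\Theta(n/\log K)$ |
| any $K$ | $\Omega(n/\log(nK))$ |

We begin with the direct use of the clusters.

**Theorem 3 (Markov Options).** $h_M(n,2n-1)\le20n^2$.

*Proof.* Take $L=2$. For each cluster $B\not\ni0$, use the Markov option that applies in $B$ and completes on leaving $B$. From $x\notin S$, leaving $C_{m(x)}(x)$ is safe. By (5) and (6), this move reaches $S$ or is a $2n$-stride. Apply Theorem 2 with $l=p=1$, and then Theorem 1. □

A state may belong to as many as $n$ of these clusters. To manage with fewer items, we store the information about each cluster at particular states and let the agent travel to them.

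From now on $L=8n^3$. For $z\in C_i(x)\setminus\{x\}$, let $\mathrm{go}_i(z)$ be the move at $x$ that ends on reaching $z$ or leaving $C_{i+1}(x)$. It is safe when $C_{i+1}(x)$ avoids $S$. By (3) and (5), each state outside $C_{i+1}(x)$ is reached before $z$ with probability at most $n/L$. Hence

$$\Pr\{\mathrm{go}_i(z)\text{ does not end at }z\}\le n^2/L=\delta. \tag{7}$$

**Theorem 4 (Two Options).** $h(n,2)=O(n^{16})$.

*Proof.* Call a set a *room* if it is a cluster at two consecutive levels. The singletons and the whole state space are rooms, so the rooms form a tree. In this proof, parents and children refer to that tree. A room born at level $i$ is also a cluster at level $i+1$. A room is *senior* if it has a parent with the same leader, and *junior* otherwise. The children of a room partition it, and exactly one of them is senior.

*The library.* The first item at $x\ne0$ is *wait*, which runs until the state changes. Let $j$ be the rank of $x$. The second item is defined as follows.

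- If $C(x)$ is not a room, we call $x$ a *relay*. Then $C_{j+1}(x)$ is born at level $j+1$ and contains a state $z$ of rank $j+1$. The item is $\mathrm{go}_{j+1}(z)$. Note that $C(z)\supsetneq C(x)$.
- If $B=C(x)$ is a room, we call $x$ a *gate* of $B$. The item averages two moves. The move *exit* runs until the chain leaves $B$, and the move *lead* is $\mathrm{go}_j$ to the leader of $B$. The weight $1-\delta$ goes to exit if $B$ is senior, and to lead if $B$ is junior.

*Crossing a room.* Let $B$ be a room that avoids $S$. We define a procedure $\mathrm{Cross}(B)$, which can start anywhere in $B$. If $B$ is junior, it aims to end at the leader of $B$. If $B$ is senior, it aims to end outside $B$ but inside the parent of $B$. For a singleton, it waits if $B$ is senior and does nothing if $B$ is junior. For any other room it has four steps:

1. If the current state is in the senior child $B'$, run $\mathrm{Cross}(B')$.
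2. The current state is now in a junior child $B''$. Run $\mathrm{Cross}(B'')$.
3. From the leader of $B''$, follow relays until a gate of $B$ is reached.
4. Execute the second item of that gate.

An item *fails* if it selects its move of weight $\delta$, if a go move misses its destination, or if an exit or wait from a senior room lands outside the parent. The procedure is abandoned at the first failure.

We check that step 3 is well defined and safe. Let $B$ be born at level $i$. The leader $y$ of $B''$ is not the leader of $B$, so

$$B''\subsetneq C(y)\subseteq B.$$

Consider any state $y$ with this property. If $C(y)=B$, it is a gate of $B$. Otherwise it is a relay, since no room lies strictly between $B''$ and $B$. Its rank $j$ is then less than $i$. So its destination has the same property, and its move is safe because $C_{j+2}(y)\subseteq C_{i+1}(y)=B$. Ranks increase, so a gate is reached. Both moves of the gate are safe as well.

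Charge the second item of a state $y$ to the cluster $C(y)$, and charge a wait to its singleton. Steps 1 and 2 charge clusters inside disjoint children. Step 3 charges distinct clusters strictly between $B''$ and $B$, and step 4 charges $B$. By induction, no cluster is charged twice.

Given the past, each item fails with probability at most $2\delta$. The choice of move accounts for $\delta$, and (7) covers the go moves. For a departure from a senior room $B'$ whose parent $B$ is born at level $i$, pick $z\in B\setminus B'$. Landing outside $B$ means leaving the level-$(i+1)$ cluster before reaching $z$, so (7) applies again.

*A round.* Let $x\notin S$, $m=m(x)$ and $A=C_{m-2}(x)$. The maximal rooms contained in $A$ partition $A$.

Suppose first that $x$ lies in the maximal room $B'$ that contains the leader of $A$. We try to leave $B'$. If it is a singleton, we wait. Otherwise we run steps 1–4 for $B'$, requiring of step 4 only that it select exit, which has probability at least $\delta$. Any landing state is acceptable. If it lies outside $A$, the round ends. The chain has then reached $S$ or moved a distance greater than $L^{m-2}$ from $x$.

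In the remaining cases the chain is in a maximal room $B''\subseteq A$ that does not contain the leader of $A$. The parent of $B''$ contains $A$, so $B''$ is junior. Run $\mathrm{Cross}(B'')$. Its leader $y$ has rank at most $m-2$, and $B''\subsetneq C(y)\subseteq A$. By the maximality of $B''$, every state with these properties is a relay. We can therefore follow relays until we reach a state of rank $m-1$. These moves are safe because $C_m(x)$ avoids $S$. The last of them joins a state of rank $m-2$ to a state of rank $m-1$. Both lead their level-$(m-3)$ clusters, so those clusters are different, and the distance between the two states exceeds $L^{m-3}$.

By (6), a round completed in either way reaches $S$ or contains an $nL^4$-stride. Its items are charged to distinct clusters inside $A$, so there are fewer than $2n$ of them. It is completed with probability at least

$$\delta(1-2\delta)^{2n}\ge\delta/2=\frac1{16n}.$$

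Theorem 2 bounds the cost by $160\,n^4L^4=O(n^{16})$, and Theorem 1 finishes the proof. □

We have not tried to optimize this exponent. A larger constant number of options brings it arbitrarily close to one.

**Theorem 5 (Nearly Linear Rate).** *For every integer $c\ge1$, $h(n,28c)\le48c\,n^{1+2/c}$.*

*Proof.* Let $b=\lceil n^{1/c}\rceil$. Give each cluster $B\not\ni0$ a *host* $u_B$. A singleton is hosted by its only state, and any other cluster by a state $u$ with $C(u)=B$. Each state hosts at most two clusters. Let $e$ be the lowest level at which $B$ is properly contained in a cluster. On behalf of $B$, we place at most $14c$ moves at $u_B$:

- For $0\le t<c$, let $B'$ be the ancestor $b^t$ generations above $B$ in the cluster tree. If it exists, avoids $0$ and has a different host, include $\mathrm{go}_i(u_{B'})$, where $B'$ is born at level $i$.
- For $0\le t<13c$, include the move that ends when the distance from $u_B$ exceeds $R_t=b^tL^{e-1}$.

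Let $x\notin S$, $m=m(x)$ and $B=C_{m-1}(x)$. The number of generations from $\{x\}$ up to $B$ is less than $n\le b^c$. Writing it in base $b$ gives a route from $x$ to $u_B$ with at most $\min\{n,c(b-1)\}$ go moves. They are safe because $C_m(x)$ avoids $S$. By (7), all of them succeed with probability at least $7/8$.

For this cluster, $e$ is $m$ or $m+1$. Since $nL^2=64n^7\le b^{13c}$, (6) gives

$$L^{e-1}<D(u_B)\le nL^{e+1}\le b^{13c}L^{e-1}.$$

So $R_t<D(u_B)\le bR_t$ for some $t<13c$. The corresponding move is safe, and it reaches $S$ or is a $b$-stride. Theorem 2, with $l=cb$, $\lambda=b$ and $p=7/8$, bounds the cost by $6cnb^2\le24c\,n^{1+2/c}$. □

In particular, $O(\log n)$ options give halving time $O(n\log n)$. With still more options, no travel is needed, because a single move can be made likely to end in the target. The second construction below uses an extremal choice like the one that produces spread set families [2].

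**Theorem 6 (Large Sets of Options).** *We have $h(n,n)\le2n$. If $n^4\le K\le2^n$, then $h(n,K)\le16n/\ln K$.*

*Proof.* Fix $s\ne0$. Let $\nu_Z$ be the distribution of the state at which the chain started in $s$ enters $Z$. Let $Z_1$ consist of the $n$ states other than $s$.

For the first bound, let $y_j$ be a most likely state under $\nu_{Z_j}$. Stop if $y_j=0$, and otherwise put $Z_{j+1}=Z_j\setminus\{y_j\}$. This defines at most $n$ moves. Given a target $S\not\ni s$, take the first $j$ with $y_j\in S$. Then $S\subseteq Z_j$ and $\nu_{Z_j}(S)\ge1/n$. The cost is therefore at most $n$.

For the second bound, let $\theta=\ln K/(4n)$, which is less than $1/2$. Say that $Z\subseteq Z_1$ *serves* $S$ if $S\subseteq Z$ and $\nu_Z(S)\ge\theta/2$. Draw $S$ uniformly from any nonempty family of targets that avoid $s$, and choose $Z\subseteq Z_1$ to maximize

$$\Pr\{S\subseteq Z\}\,(1-\theta)^{|Z|}.$$

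Comparison with $Z_1$ gives $\Pr\{S\subseteq Z\}\ge(1-\theta)^n\ge K^{-1/2}$. Comparison with $Z\setminus\{y\}$ gives $\Pr\{y\in S\mid S\subseteq Z\}\ge\theta$ for every $y\in Z$. Hence $E\{\nu_Z(S)\mid S\subseteq Z\}\ge\theta$. Since $\nu_Z(S)\le1$, the set $Z$ serves at least a fraction $\theta/(2\sqrt K)$ of the family.

Start with all $2^{n-1}$ targets that avoid $s$, and repeatedly remove those served by such a set $Z$. The assumptions force $n\ge16$ and $\ln K>8$, so $\theta\sqrt K/2\ge n$. After $K$ steps, at most $2^{n-1}e^{-n}<1$ targets remain. The resulting library has cost at most $2/\theta$. Theorem 1 gives both bounds. □

Our last upper bound concerns control. Consider a finite Markov decision process on $n$ states, with optimal value function $\mathbf V^*$, and any Markov policies $\mu_1,\ldots,\mu_J$. Let $F_i\mathbf g$ be the optimal value of the stopping task with the transitions and rewards of $\mu_i$ and payoff $\mathbf g$. Planning with ideal early termination computes

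$$\mathbf W_0=\mathbf V_0,\qquad\mathbf W_{j+1}=\max_iF_i\mathbf W_j.$$

Thus $\mathbf W_j$ is the value of the best plan that follows at most $j$ of the policies in succession, ends each at a freely chosen time, and then collects $\mathbf V_0$.

**Theorem 7 (Early Termination).** *Let $K\ge2$ and $h=h(n,K)$. There are $JK$ call-and-return options, independent of the rewards and the discount rate, with the following property. If value iteration with these options and the primitive actions satisfies $\mathbf V_0\le\mathbf V_1$, then for all $j,t\ge1$ and all $s$,*

$$V^*(s)\ge V_{jht}(s)\ge W_j(s)-j\,2^{-t}\|\mathbf V^*-\mathbf V_0\|.$$

The condition holds, for example, when $\mathbf V_0$ is the constant $r_{\min}/(1-\gamma)$.

*Proof.* For each $i$, take $K$ options that follow $\mu_i$ and have halving time at most $h$ on its chain. The iterates increase by monotonicity, and they converge to $\mathbf V^*$ [14].

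Fix $k$ and $i$, and let $\mathbf U_l$ be the iterates of (1) for $\mu_i$, with $\mathbf U_0=\mathbf g=\mathbf V_k$. Every later iterate $\mathbf V_{k+l}$ is at least $\mathbf g$, and one step of $\mu_i$ is an average of primitive actions. So $\mathbf V_{k+l}\ge\mathbf U_l$ by induction on $l$. Since $\mathbf V_0\le\mathbf V_k\le F_i\mathbf V_k\le\mathbf V^*$, we obtain

$$\mathbf V_{k+ht}\ge\max_iF_i\mathbf V_k-2^{-t}\|\mathbf V^*-\mathbf V_0\|.$$

Each $F_i$ is monotone and nonexpansive, so induction on $j$ gives the result. □

## 6 Illustrations

Three simple environments show the limits of these results. In the first, groups of states communicate on widely separated time scales.

**Theorem 8 (Necessary Number of Options).** $h(n,1)=h_M(n,2n-2)=\infty$.

*Proof.* For small $\epsilon>0$, let $P(x,y)=\epsilon^{\max(x,y)}$ when $x\ne y$, and put the remaining probability on the diagonal. Given a nonempty set $B$, consider the task with $r=0$, $g=-1$ on $B$ and $r=-M$, $g=0$ elsewhere. Then $\mathbf V^*=0$. Start from $\mathbf V_0=\mathbf g$.

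Call an option, started at a given state of $B$, *confined* to $B$ if it almost surely takes no step from a state outside $B$. Suppose that every confined option, including the primitive step, completes inside $B$ with probability at least $1-2n\epsilon$. Choose $\gamma$ so close to $1$ that all these predictions have $\sum_{y\in B}p_o(y)\ge1-3n\epsilon$. Then choose $M$ so large that all other predictions from $B$ have $r_o\le-1$. By induction, $V_k\le-(1-3n\epsilon)^k$ on $B$, so the halving time is at least $1/(6n\epsilon)$. As $\epsilon$ is arbitrary, it remains to find such a set $B$.

We consider $2n-1$ candidates: the singletons and the sets $\{1,\ldots,j\}$ with $j\ge2$. A singleton qualifies if all its confined options last one step. The set $\{1,\ldots,j\}$ has two *parts*, $\{1,\ldots,j-1\}$ and $\{j\}$. A step from either part leaves the set with probability at most $n\epsilon^{j+1}$, and crosses to the other part with probability at least $\epsilon^j$. So the set qualifies if each confined option can continue, after its first step, in only one of the parts.

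Suppose there is a single semi-Markov option. If, for $i=1$ or $i=2$, it does not apply at $i$ or is not confined to $\{i\}$, take $B=\{i\}$. Otherwise take $B=\{1,2\}$.

Suppose there are at most $2n-2$ Markov options. All entries of $P$ are positive, so such an option is confined to $B$ exactly when $U=\{y:\beta(y)<1\}$ lies in $B$. Assign each option with $U\ne\emptyset$ to the smallest candidate that contains $U$. Some candidate $B$ receives no option. For every option confined to it, $U$ is empty or lies in one part, so $B$ qualifies. □

In the second environment, the next state is always uniformly distributed. The difficulty is that a limited set of options cannot anticipate a small random set of goals.

**Theorem 9 (Necessary Number of Sweeps).** *For every $K$,*

$$h(n,K)\ge\frac{n}{512\ln(4n(K+1))}.$$

*Proof.* Let $P(x,y)=1/n$, $a=\ln(4n(K+1))$ and $\theta=16a/n$. The claimed bound is $1/(32\theta)$, so we may assume $\theta\le1/32$. Take $\gamma=1-\theta$ and $\mathbf r=0$. Let $\mathbf V_0=\mathbf g$ be the indicator of a set $G$ that contains each state independently with probability $\theta$.

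For each of the at most $n(K+1)$ predictions, put $t_o=E\{\sum_{t<T}\gamma^t\}$. Then $\|\mathbf p_o\|_1=1-\theta t_o$. The event $T\ge t$ is independent of $s_t$, so $p_o(y)\le t_o/n$ for all $y$. Thus $X=(n/t_o)\,\mathbf p_o\cdot\mathbf g$ is a sum of independent variables in $[0,1]$ with mean at most $\theta n/t_o$, and $E\{e^X\}\le e^{2\theta n/t_o}$. By Markov's inequality and a union bound, with probability at least $3/4$ all predictions satisfy

$$\mathbf p_o\cdot\mathbf g\le2\theta+at_o/n=2\theta+\theta t_o/16. \tag{8}$$

By the Chernoff bound, $\sigma=|G|/n$ is at least $\theta/2$ with probability at least $1-e^{-2a}>3/4$. Fix a set $G$ with both properties. For the primitive step, (8) implies $\sigma<1$. Outside $G$ the optimal value is

$$\frac{\gamma\sigma}{\theta+\gamma\sigma}\ge\frac14,$$

so halving the error requires values of at least $1/8$ there.

If $V_k\le v$ outside $G$, where $v\ge1/16$, then (8) gives

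$$\mathbf p_o\cdot\mathbf V_k\le2\theta+\theta t_o/16+v(1-\theta t_o)\le v+2\theta.$$

Therefore $V_k\le1/16+2\theta k$ outside $G$, and at least $1/(32\theta)$ sweeps are needed. □

The third environment shows why Theorem 7 must depend on the number of changes of policy. There are two actions, both leading to a uniformly random state. A task marks one action in each state as correct, with reward $0$, and gives the other reward $-M$. Thus $\mathbf V^*=0$.

Take any $K<2^n/n$ options. Each option, from each initial state, uses a certain set of state–action pairs with positive probability. There is a task whose set of correct pairs is none of these $Kn$ sets. In that task, an option that may use a wrong pair has $r_o\le-1$ once $M$ is large. Any other option never acts in some state, so it has $E\{T\}\le n$ and $E\{\gamma^T\}\ge\gamma^n$. From $\mathbf V_0=-1$ we get $\mathbf V_k\le-\gamma^{nk}$. A rate independent of $\gamma$ for all control tasks therefore needs exponentially many options.

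## 7 Discussion

Deciding when to stop and deciding how to act both involve $2^n$ possibilities, but they behave very differently under transfer. Horizon-free planning for all ways of acting can require exponentially many options, whereas two options suffice for all ways of stopping. Semi-Markov completion is what makes the second number constant, reducing it from $2n-1$ to $2$.

Our bounds count sweeps, as do the experiments in [14]. They do not improve the arithmetic cost of solving one stopping task from scratch, which state elimination [15] already does in polynomial time. The state predictions can be reused when $\mathbf r$ and $\mathbf g$ change, and the reward predictions are linear in $\mathbf r$. A change of $\gamma$ requires new models of the same options. The limit in Theorem 1 only proves that suitable options exist. If an upper bound $\bar\gamma<1$ on the discount rate is known, one can take $\eta=1-\bar\gamma$, and the options of Theorems 3–5 can then be read off from the commute times.

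The best exponent for exactly two options remains open. We know only that $h(n,2)$ lies between $\Omega(n/\log n)$ and $O(n^{16})$.
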